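# Convexity Characterizes the Reliability of the Bethe Approximation on Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leisenberger, Knoll, and Pernkopf observed in experiments that the Bethe approximation is accurate while the Bethe free energy is convex on the "Bethe box". They asked whether convexity is necessary or sufficient for this. We show that, asymptotically and uniformly over the external fields, it is both. The result holds for all locally tree-like Ising models with bounded degrees and bounded couplings of arbitrary signs. For these models, convexity is also equivalent to the absence of first-order phase transitions in the exact model. We assume no correlation decay, randomness, spectral condition, or positive lower bound on the curvature. On a graph with $N$ nodes and girth $g$, convexity alone bounds the error in the log-partition function by $O(Ng^{-1/3})$.

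## 1 Introduction

The Bethe approximation replaces the computation of a partition function and its marginals by the minimization of an explicit function. It is exact on trees, and it is the variational principle behind loopy belief propagation (Yedidia et al., 2005). On graphs without short cycles it often works well, but it can also fail, because long cycles can sustain a phase transition. The existing guarantees need additional structure, such as correlation decay, ferromagnetic couplings, or a random graph. For a given frustrated model, one would like a criterion that can be read off the approximation itself.

Leisenberger et al. (2024) proposed such a criterion. They eliminate the pairwise variables and consider the Bethe free energy as a function of the singleton marginals, on a cube that they call the *Bethe box*. They prove two sufficient conditions for convexity on this cube. Their experiments suggest that the approximation is accurate while it is convex, and that the loss of convexity signals a phase transition. Both relationships were left without proof.

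In this work, we prove both, together with their converses. Theorem 12 states that the following properties of a locally tree-like sequence of models are equivalent, all up to errors $o(N)$:

- The Bethe free energy is convex on the Bethe box.
- It agrees with the exact free energy on the whole box.
- For all fields, its minima give the correct partition function, singleton marginals, and pairwise marginals.
- For all fields, its global minimum is unique.
- There is no field at which the exact marginals jump.

Thus non-convexity is the only way in which the Bethe approximation can fail on these graphs. Moreover, every macroscopic loss of convexity reflects a true phase transition. Theorem 11 gives an error bound for a single finite model.

The proof has two main ingredients. The first is a maximum principle, which compares the exact and the Bethe Hessian at an extremum of the perturbed approximation error. It rests on the fact that a correlation matrix has unit diagonal. One of its two directions requires the model to be below the Kesten–Stigum threshold. The second ingredient shows that convexity enforces this requirement: close to the threshold, fixing a suitable set of spins creates negative curvature.

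Sec. 2 introduces the setting and reviews earlier work. Sec. 3 presents and discusses the results, and Sec. 4 concludes. The appendices contain all proofs.

## 2 Background

We collect the analytical tools (Sec. 2.1), define the model (Sec. 2.2) and its two free energies (Sec. 2.3), and describe the related literature (Sec. 2.4).

### 2.1 Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, $e_l$ for the standard basis vectors, and $\preceq$ for the positive semidefinite order. A scalar added to a matrix stands for a multiple of the identity. The largest convex minorant of $f$ is $\operatorname{conv}f$. We use three classical facts.

- *Jackson's theorem.* On a fixed compact interval, a Lipschitz function $f$ is within $O(\operatorname{Lip}(f)/R)$ of a polynomial of degree at most $R$.
- *Vitali's theorem.* If uniformly bounded holomorphic functions on a domain tend to zero on a segment, they tend to zero throughout the domain.
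- *The Berry–Esseen theorem.* Let $X=\sum_l a_l\sigma_l$ with independent uniform signs $\sigma_l$ and $|a_l|\le1$. The distribution function of $X/\sqrt{\operatorname{Var}X}$ is within $1/\sqrt{\operatorname{Var}X}$ of the standard normal one.

### 2.2 Model Specification

Let $\mathbf G=(V,E)$ be a graph with $N$ nodes, neighborhoods $\mathcal N(i)$, and degrees $d_i$. We absorb the inverse temperature into the couplings $J_{ij}$ and the fields $\theta\in\mathbb R^V$, and consider

$$p_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_{(i,j)\in E}J_{ij}x_ix_j+\theta\cdot x\Big),\qquad x\in\{\pm1\}^V .$$

Its mean is $m(\theta)$ and its covariance matrix is $\Sigma(\theta)$. A *model* consists of the graph and the couplings; the fields remain free. For $S\subseteq V$, the *submodel* $S$ is the model on the induced subgraph. Its associated quantities carry the subscript or argument $S$.

Throughout, $d_i\le\Delta$ and $|J_{ij}|\le J_{\max}$. We set

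$$t_{ij}=\tanh J_{ij},\qquad \tau=\tanh J_{\max}<1,\qquad L=\Delta J_{\max}.$$

The positive constants $C,c$ depend only on $\Delta$ and $J_{\max}$ and may change from line to line. A parameter in the subscript, as in $C_\delta$, indicates an additional dependence.

The *girth* is the length of a shortest cycle. A sequence of models with $N\to\infty$ is *locally tree-like* if, for every fixed $g$, only $o(N)$ nodes lie on cycles shorter than $g$. One can then delete $o(N)$ nodes so that the girth tends to infinity.

### 2.3 Gibbs Variational Principle and Bethe Approximation

For $m\in[-1,1]^V$, the *exact free energy* at prescribed means is

$$\Gamma(m)=\min_{q:\ \mathbb E_qx=m}\Big\{-\sum_{(i,j)\in E}J_{ij}\,\mathbb E_q[x_ix_j]+\sum_xq(x)\log q(x)\Big\}.$$

It is convex and continuous on the closed cube, and smooth in its interior. The function $\Gamma_\theta(m)=\Gamma(m)-\theta\cdot m$ attains its minimum $-\log Z(\theta)$ at $m(\theta)$. The map $\theta\mapsto m(\theta)$ is a bijection onto the open cube, with

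$$\nabla\Gamma(m(\theta))=\theta,\qquad \nabla^2\Gamma(m(\theta))=\Sigma(\theta)^{-1}. \tag{1}$$

See Wainwright and Jordan (2008) for these facts.

Let $\iota(m_i)$ be the negative entropy of a spin with mean $m_i$, and let $I(m)=\sum_i\iota(m_i)$. With $v_i=1-m_i^2$ and $D=\operatorname{diag}(v_i)$, we have

$$-N\log2\le I\le0,\qquad \partial_iI=\operatorname{artanh}m_i,\qquad \nabla^2I=D^{-1}.$$

Let $\Gamma_{ij}$ be the exact free energy of the single edge $(i,j)$. The *Bethe free energy* is

$$F(m)=\sum_{(i,j)\in E}\Gamma_{ij}(m_i,m_j)-\sum_{i\in V}(d_i-1)\,\iota(m_i).$$

In the coordinates $q_i=(1+m_i)/2$, the function $F_\theta(m)=F(m)-\theta\cdot m$ is the Bethe free energy on the Bethe box (Welling and Teh, 2001; Leisenberger et al., 2024). Its minimum is $-\log Z_B(\theta)$. The pseudo-marginals at $m$ are the distributions $\tilde p_i$ with means $m_i$ and the minimizers $\tilde p_{ij}$ in the definition of $\Gamma_{ij}(m_i,m_j)$.

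We will relate the *convexity defect* to the *approximation error*:

$$\operatorname{def}(S)=\sup_m\,(F_S-\operatorname{conv}F_S)(m),\qquad \operatorname{err}(S)=\sup_m\,|F_S-\Gamma_S|(m).$$

Since $\Gamma_S$ is convex, $\operatorname{def}(S)\le2\operatorname{err}(S)$. The problem is to prove a converse.

### 2.4 Related Work

One line of research derives the accuracy of the Bethe approximation from uniqueness of the Gibbs measure on a tree (Tatikonda and Jordan, 2002; Dembo et al., 2013). Beyond uniqueness, monotonicity gives the Bethe formula for ferromagnets (Dembo and Montanari, 2010) and for two-spin models on bipartite regular graphs (Sly and Sun, 2014). Coja-Oghlan and Perkins (2018) derive the Bethe formula from a replica symmetry assumption. Their result is close in spirit to the implication (e) ⇒ (c) of Theorem 12, but it uses the randomness of the graph.

For deterministic frustrated models, the closest result that we know is due to Montanari and Ren (2026). They show that the free energy density is determined by the local structure if the spectrum of the coupling matrix lies in an interval of length less than one. Their graphs need not be tree-like. On tree-like graphs, we replace this sufficient condition by a necessary and sufficient one, and we also obtain the marginals (Sec. 3.5).

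Another line of research studies the curvature of the approximation. Watanabe and Fukumizu (2009) express the Bethe Hessian through correlation coefficients. Lemma 1 is essentially due to them and to Welling and Teh (2001). For the Sherrington–Kirkpatrick model, Gufler et al. (2023) show that the TAP functional loses concavity before the critical temperature is reached. Theorem 8 establishes a related phenomenon on all bounded-degree graphs of large girth.

Several of our tools have precedents. The constraint on the diagonal of the covariance matrix underlies the adaptive TAP method (Opper and Winther, 2001). Comparison principles for free energies are familiar from the Hamilton–Jacobi approach to mean-field models (Mourrat, 2021). Lemma 7 applies IMS localization (Cycon et al., 1987) to logarithmic level sets, in the spirit of Bilu and Linial (2006). For the pairwise marginals we use stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

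## 3 Reliability of the Bethe Approximation: Theory

After some preparations (Sec. 3.1), we compare the two free energies by a maximum principle (Sec. 3.2). We then derive the hypotheses of this comparison from convexity (Sec. 3.3) and arrive at the main results (Sec. 3.4), whose scope we discuss in Sec. 3.5.

### 3.1 Properties of the Bethe Free Energy

The proofs for this subsection are in Appendix A. For $m$ in the open cube, we define

$$H=D^{1/2}\,\nabla^2F\,D^{1/2},\qquad P=\big(D^{1/2}\,\nabla^2\Gamma\,D^{1/2}\big)^{-1}.$$

By (1), $P$ is the correlation matrix of the exact model with means $m$. In particular, $P_{ll}=1$. Let $\rho_{ij}$ be the correlation coefficient of $\tilde p_{ij}$, and let $b_{ij}(a)=\operatorname{artanh}(t_{ij}\tanh a)$.

**Lemma 1.**

(a) *We have $\partial_iF=\operatorname{artanh}m_i-\sum_{j\in\mathcal N(i)}b_{ij}(a_{ji})$, where*

$$\operatorname{artanh}m_i=a_{ij}+b_{ij}(a_{ji}),\qquad \operatorname{artanh}m_j=a_{ji}+b_{ij}(a_{ij}). \tag{2}$$

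*Both $\partial_iF$ and $\partial_i\Gamma$ are within $L$ of $\operatorname{artanh}m_i$.*

(b) *For $u\in\mathbb R^V$,*

$$u^THu=|u|^2+\sum_{(i,j)\in E}Q_{ij}(u),\qquad Q_{ij}(u)=\frac{\rho_{ij}^2(u_i^2+u_j^2)-2\rho_{ij}u_iu_j}{1-\rho_{ij}^2}. \tag{3}$$

*Moreover, $\rho_{ij}^2\le\min\{t_{ij}^2,Cv_i,Cv_j\}$, and $\rho_{ij}=t_{ij}$ at $m=0$.*

In particular, the absolute row sums of $H$ are at most $C$. Let $\lambda(S)$ be the infimum over $m$ of the least eigenvalue of $H_S(m)$, with $\lambda(\emptyset)=\infty$. Then $F$ is convex if and only if $\lambda(V)\ge0$.

Note that $H_S$ is not a principal submatrix of $H$. Deleting a node also removes positive diagonal terms at its neighbors. This effect is the key to Theorem 8.

**Lemma 2.** *Let $S\subseteq V$. On a face of the cube where the coordinates outside $S$ are fixed to $\pm1$, the differences $F-F_S$ and $\Gamma-\Gamma_S$ are the same affine function. We have $\operatorname{def}(S)\le\operatorname{def}(V)$ and $\lambda(S)\ge\lambda(V)$. For every $m$,*

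$$\big|(\Gamma-F)(m)-(\Gamma_S-F_S)(m_S)\big|\le2L\sum_{i\notin S}v_i . \tag{4}$$

A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. Its *weight* is the product of $t_{ij}^2$ over its edges, so a path of length zero has weight one. Let $w_k(l)$ be the total weight of the paths of length $k$ that start at $l$, and set

$$\chi_l=\sum_{k\ge0}w_k(l),\qquad \chi=\max_l\chi_l .$$

On the infinite $d$-regular tree with $|t_{ij}|=t$, the quantity $\chi$ is finite exactly below the Kesten–Stigum threshold $(d-1)t^2=1$.

**Lemma 3.**

(a) *We have $\sum_{k\ge R}w_k(l)\le\chi e^{-R/\chi}$.*

(b) *If $T$ induces a tree, then $H_T$ is positive definite, and $(H_T^{-1})_{kl}$ is the product of the $\rho_{ij}$ along the path from $k$ to $l$.*

(c) *Let the girth be at least $2R+2$, let $T$ be the ball of radius $R$ around $l$, and let $\varphi_l=H_T^{-1}e_l$, extended by zero. Then $\varphi_l(l)=1$, $|\varphi_l|^2\le\chi$, and*

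$$\varphi_l^TH\varphi_l\le1+\frac{w_{R+1}(l)}{1-\tau^2},\qquad |H\varphi_l-e_l|^2\le C\,w_{R+1}(l).$$

### 3.2 Comparison of the Free Energies: A Maximum Principle

We bound $\Gamma-F$ from both sides by examining the extrema of $\Gamma-F\pm\varepsilon I$. The proofs are in Appendix B. The first bound needs small path weights and no convexity.

**Theorem 4.** *If the girth is at least $2R+2$, then on the whole cube*

$$\Gamma-F\le\frac{N\log2}{1-\tau^2}\,\max_l w_{R+1}(l).$$

For the opposite bound, the obstruction is a small number of negative eigenvalues of $H$. They are harmless unless the exact model has a few modes with very large variance. Let $\Lambda_k$ be the supremum over $\theta$ of the sum of the $k$ largest eigenvalues of $\Sigma(\theta)$, with $\Lambda_0=0$. Sending the fields outside $S$ to infinity shows that $\Lambda_k(S)\le\Lambda_k(V)$.

**Theorem 5.** *Let $0<\varepsilon\le1$, and let the girth be at least $g\ge C\varepsilon^{-3}$. Then on the whole cube*

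$$F-\Gamma\le\varepsilon N+\frac{8L}{\varepsilon}\Lambda_k\qquad\text{for some integer }0\le k\le \frac{CN}{\varepsilon g}.$$

*If $\lambda(V)\ge-\varepsilon/2$, we may take $k=0$.*

### 3.3 Consequences of Convexity: Curvature and Path Weights

We now show that a small convexity defect supplies the hypotheses of both bounds, after a few nodes are deleted. The proofs are in Appendix C. First, a direction of negative curvature that is spread over many nodes produces a large defect.

**Lemma 6.** *Let $U\subseteq V$, $n\ge|U|$, and $0<\kappa\le1$. Suppose that $u^TH_U(m)u\le-\kappa n$, where $|u|_\infty\le1$ and $v_i\ge\kappa$ for all $i\in U$. Then $\operatorname{def}(U)\ge c_\kappa n$.*

If the defect is small, it follows that the negative curvature can be removed cheaply.

**Lemma 7.** *For each $\delta\in(0,1]$ there is a set $S$ with $\lambda(S)\ge-\delta$ and $|V\setminus S|\le C_\delta\operatorname{def}(V)$.*

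Path weights are more delicate. Convexity does not bound $\chi$ itself: on a finite tree, $F$ is always convex, while $\chi$ can be arbitrarily large. The central result of this subsection is the following alternative.

**Theorem 8.** *Let $M\ge C$, and let the girth be at least $CM^2\log M$. There is a set $S$ with $\chi(S)\le CM$ such that*

$$|V\setminus S|\le CN/M\qquad\text{or}\qquad\operatorname{def}(S)\ge c_MN .$$

In the second case, the non-convexity occurs inside $S$, where Theorem 4 applies. This is what allows us to trace it to a phase transition of the exact model.

### 3.4 Main Results: Convexity, Reliability, and Phase Transitions

The proofs for this subsection are in Appendix D. To pass from free energies to marginals, we must exclude flat regions of $F$. Analyticity does this without any lower bound on the curvature.

**Lemma 9.** *For each $\varepsilon>0$ there is $\eta=\eta(\varepsilon,\Delta,J_{\max})>0$ with the following property. If $\operatorname{def}(V)\le\eta N$, if $m^*$ is a global minimum of $F_\theta$, and if $F_\theta(m)\le F_\theta(m^*)+\eta N$, then $|m-m^*|_1\le\varepsilon N$.*

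We say that a sequence of models has *no first-order phase transition* if for every $\varepsilon>0$ there is $s>0$ such that, for all large $N$ and all fields,

$$|\theta-\theta'|_\infty\le s\quad\Longrightarrow\quad|m(\theta)-m(\theta')|_1\le\varepsilon N. \tag{5}$$

This condition concerns only the exact model. It says that an infinitesimal field cannot produce a macroscopic response.

**Lemma 10.** *If there is no first-order phase transition, then $\Lambda_k=o(N)$ whenever $k=o(N)$.*

We can now state the two main results.

**Theorem 11.** *Suppose that $F$ is convex and the girth is at least $g$. Then $\operatorname{err}(V)\le CNg^{-1/3}$. In particular, for all fields,*

$$|\log Z(\theta)-\log Z_B(\theta)|\le CNg^{-1/3}.$$

*The marginal errors in (6) below tend to zero as $g\to\infty$, uniformly over all such models and all fields.*

**Theorem 12.** *For a locally tree-like sequence of models, the following are equivalent.*

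(a) *Convexity:* $\operatorname{def}(V)=o(N)$.

(b) *Exactness on the Bethe box:* $\operatorname{err}(V)=o(N)$.

(c) *Reliability: uniformly over all fields $\theta$ and all global minima of $F_\theta$, the three errors*

$$\frac{|\log Z-\log Z_B|}N,\qquad\frac1N\sum_{i\in V}|p_i-\tilde p_i|_1,\qquad\frac1N\sum_{(i,j)\in E}|p_{ij}-\tilde p_{ij}|_1 \tag{6}$$

*tend to zero. Here $p_i$ and $p_{ij}$ are the marginals of $p_\theta$.*

(d) *Uniqueness: uniformly over $\theta$, any two global minima of $F_\theta$ have $\ell^1$-distance $o(N)$.*

(e) *Stability: the sequence has no first-order phase transition.*

### 3.5 Theoretical Discussion

Any argument that excludes first-order phase transitions now also proves that the Bethe approximation is correct. We give one example. Let $\mu$ be the largest eigenvalue of the matrix $(t_{ij})$, with zero entries off $E$. Guo et al. (2026, Theorem 3) show that if $\mu<1$, then Glauber dynamics has spectral gap at least $(1-\mu)/N$ for all fields. Applied to linear functions, this gives $\Sigma(\theta)\preceq(1-\mu)^{-1}$. Since $\Sigma$ is the Jacobian of $m(\theta)$, condition (5) follows.

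**Corollary 13.** *A locally tree-like sequence with $\limsup\mu<1$ has all the properties in Theorem 12.*

Consider $d$-regular graphs with $J_{ij}=\pm\beta$ whose signed adjacency matrix has largest eigenvalue at most $2\sqrt{d-1}+o(1)$. Corollary 13 gives the free energy and the marginals, for arbitrary fields, whenever $\tanh\beta<1/(2\sqrt{d-1})$. For $d\ge6$, this exceeds the uniqueness threshold $\tanh\beta=1/(d-1)$. The corresponding formula of Montanari and Ren (2026, Corollary 3.1) concerns zero field and $\beta<1/(4\sqrt{d-1})$.

Three remarks delimit the results.

- Some restriction on short cycles is necessary. On a disjoint union of triangles with a common coupling $J\ne0$, the function $F$ is convex, but $\log Z(0)-\log Z_B(0)=\frac N3\log(1+\tanh^3J)$.
- The equivalence quantifies over all fields. This is natural, since convexity does not depend on the fields. At a particular field, a non-convex approximation can still be accurate, as for low-temperature ferromagnets in a positive field (Dembo and Montanari, 2010).
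- The Hessian may degenerate and the susceptibility may diverge. Critical points at the boundary of the convex regime are therefore included.

## 4 Conclusion

On locally tree-like graphs, convexity on the Bethe box characterizes both the reliability of the Bethe approximation and the absence of first-order phase transitions. In this setting, the picture that Leisenberger et al. (2024) drew from their experiments is asymptotically exact. We have not optimized the exponent $1/3$ in Theorem 11, and our proof gives no explicit rate for the marginals. Whether the characterization extends to larger alphabets remains open.

## Appendix A. Proofs of Sec. 3.1

**Proof of Lemma 1.** The distribution $\tilde p_{ij}$ is proportional to $\exp(J_{ij}x_ix_j+a_{ij}x_i+a_{ji}x_j)$, and computing its means gives (2). By (1), $\partial_i\Gamma_{ij}=a_{ij}$, which yields the formula for $\partial_iF$. The two bounds in (a) follow from $|b_{ij}|\le J_{\max}$ and from $m_i(\theta)=\mathbb E\tanh(\theta_i+\sum_jJ_{ij}x_j)$.

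Again by (1), the normalized Hessian of $\Gamma_{ij}$ is the inverse of the correlation matrix of $\tilde p_{ij}$. Its quadratic form is $u_i^2+u_j^2+Q_{ij}(u)$, and summation gives (3).

Differentiating (2) with respect to $a_{ji}$ shows that the covariance of $\tilde p_{ij}$ is $v_ib_{ij}'(a_{ji})$. By symmetry it is also $v_jb_{ij}'(a_{ij})$. Hence

$$\rho_{ij}^2=b_{ij}'(a_{ij})\,b_{ij}'(a_{ji}),\qquad b_{ij}'(a)=\frac{t_{ij}}{1+(1-t_{ij}^2)\sinh^2a}. \tag{7}$$

We have $|b'_{ij}(a)|\le\min\{|t_{ij}|,\,C/\cosh^2a\}$ and $|a_{ij}-\operatorname{artanh}m_i|\le J_{\max}$. This proves the bounds on $\rho_{ij}^2$. At $m=0$ we have $a_{ij}=a_{ji}=0$, so $\rho_{ij}=t_{ij}$. ∎

**Proof of Lemma 2.** A fixed spin acts on its neighbors as a field. For $\Gamma$ this is immediate. For $F$ it follows from $\Gamma_{ij}(m_i,\pm1)=\iota(m_i)\mp J_{ij}m_i$.

A convex combination that represents a point of a face uses only points of that face. Hence $\operatorname{def}(S)\le\operatorname{def}(V)$. If $m_j\to1$ for all $j\notin S$, then $\rho_{ij}\to0$ on the edges leaving $S$. The principal submatrix of $H$ on $S$ then tends to $H_S$, so $\lambda(S)\ge\lambda(V)$.

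Finally, $|\partial_i(\Gamma-F)|\le2L$ by Lemma 1. Moving each $m_i$ with $i\notin S$ to the nearest endpoint, at distance $1-|m_i|\le v_i$, gives (4). ∎

**Proof of Lemma 3.** (a) Let $W_k=\sum_{k'\ge k}w_{k'}(l)$. Splitting a path after $k$ steps gives $W_k\le\chi w_k(l)$. Therefore $W_{k+1}\le(1-1/\chi)W_k$, and $W_0\le\chi$.

(b) Consider the Gaussian Markov field on $T$ with unit variances and edge correlations $\rho_{ij}$. Its covariances are the path products. Its density is the product of the pair densities, divided by the singleton densities raised to the powers $d_i(T)-1$. By (3), its precision matrix is $H_T$.

(c) The ball induces a tree, and the first two claims follow from (b) and $\rho_{ij}^2\le t_{ij}^2$. On vectors supported in $T$, the matrices $H$ and $H_T$ differ only through the edges $(i,j)$ with $i\in T$ and $j\notin T$. Such an edge adds $\rho_{ij}^2\varphi_l(i)^2/(1-\rho_{ij}^2)$ to $\varphi_l^TH_T\varphi_l=1$. It changes two entries of $H_T\varphi_l=e_l$, each by at most $C|\rho_{ij}\varphi_l(i)|$. These edges are the last edges of distinct paths of length $R+1$ from $l$, so $\sum\rho_{ij}^2\varphi_l(i)^2\le w_{R+1}(l)$. Both bounds follow. ∎

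## Appendix B. Proofs of Sec. 3.2

**Proof of Theorem 4.** Let $\varepsilon>\max_lw_{R+1}(l)/(1-\tau^2)$, and let $m$ maximize $\Gamma-F+\varepsilon I$ on the closed cube. Suppose that $S=\{i:|m_i|<1\}$ contains a node $l$. By Lemma 2, the second-order condition on this face is

$$P_S^{-1}+\varepsilon\preceq H_S .$$

Take $\varphi_l$ from Lemma 3 for the submodel $S$. The Cauchy–Schwarz inequality gives $\varphi_l^TP_S^{-1}\varphi_l\ge\varphi_l(l)^2/(P_S)_{ll}=1$. Hence $\varphi_l^TH_S\varphi_l\ge1+\varepsilon$, which contradicts Lemma 3(c).

Thus the maximum is attained at a corner, where $\Gamma-F$ and $I$ vanish. It follows that $\Gamma-F\le-\varepsilon I\le\varepsilon N\log2$ everywhere. ∎

**Proof of Theorem 5.** Let $m$ minimize $\Gamma-F-\varepsilon I$ on the closed cube. We claim that

$$\sum_iv_i\le4\Lambda_k/\varepsilon. \tag{8}$$

By (4) with $S=\emptyset$, and because $I\le0$, the minimum is then at least $-8L\Lambda_k/\varepsilon$. The theorem follows from $I\ge-N$.

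If $m$ is a corner, (8) is trivial. Otherwise we pass to the submodel $\{i:|m_i|<1\}$ and omit its subscript. The second-order condition is

$$P^{-1}\succeq H+\varepsilon. \tag{9}$$

Let $T$ be the ball of radius $R=\lfloor g/2\rfloor-1$ around a node $l$. We have $(H^r)_{ll}=(H_T^r)_{ll}$ for $r\le R$, and both spectra lie in $[-C,C]$. Jackson's theorem therefore gives

$$|f(H)_{ll}-f(H_T)_{ll}|\le C\operatorname{Lip}(f)/g \tag{10}$$

for every Lipschitz function $f$. We apply this twice.

First, let $k$ be the number of eigenvalues of $H$ below $-\varepsilon/2$. The function $\min\{1,(-2x/\varepsilon)_+\}$ vanishes on the spectrum of $H_T$. Summing (10) over $l$ gives $k\le CN/(\varepsilon g)$. If $\lambda(V)\ge-\varepsilon/2$, then $k=0$ by Lemma 2.

Second, let $f(x)=1/(\varepsilon+\max\{x,-\varepsilon/2\})$, which has Lipschitz constant $4/\varepsilon^2$. The matrix $A=H_T^{-1}$ is positive definite with $A_{ll}=1$. By Jensen's inequality,

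$$f(H_T)_{ll}=\big(A(1+\varepsilon A)^{-1}\big)_{ll}\le\frac1{1+\varepsilon}\le1-\frac\varepsilon2 .$$

Since $g\ge C\varepsilon^{-3}$, (10) gives $f(H)_{ll}\le1-\varepsilon/4$ for all $l$.

The matrix $B=f(H)^{-1}-H-\varepsilon$ is positive semidefinite of rank $k$. By (9), the matrix $P'=(P^{-1}+B)^{-1}$ satisfies $P'\preceq f(H)$. Moreover, $P-P'=PBP'$ has rank at most $k$, and $0\preceq P-P'\preceq P$. Thus $D^{1/2}(P-P')D^{1/2}$ has rank at most $k$ and is dominated by the covariance matrix, so its trace is at most $\Lambda_k$. Consequently,

$$\sum_iv_i=\operatorname{Tr}(DP)\le\Big(1-\frac\varepsilon4\Big)\sum_iv_i+\Lambda_k ,$$

which is (8). ∎

## Appendix C. Proofs of Sec. 3.3

**Proof of Lemma 6.** Let $h(s)=F_U(m+sD^{1/2}u)$ for $|s|\le\kappa/4$. All coordinates stay at distance at least $\kappa/4$ from $\pm1$. Since $\Gamma_{ij}$ is smooth in $(m_i,m_j,J_{ij})$, we have $|h'''|\le C_\kappa n$. For $s>0$, it follows that

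$$\operatorname{def}(U)\ge h(0)-\tfrac12\big(h(s)+h(-s)\big)\ge\big(\kappa s^2/2-C_\kappa s^3\big)n.$$

Choose $s$ small in terms of $\kappa$. ∎

**Proof of Lemma 7.** We first prove the following claim, for a suitable $\kappa=\kappa(\delta,\Delta,J_{\max})>0$. *If $\lambda(S)<-\delta$, there are a nonempty $T\subseteq S$, a point $m$ with $v_i\ge\kappa$ on $T$, and a vector $u$ with $|u|_\infty\le1$ and $u^TH_T(m)u\le-\kappa|T|$.*

Start from $m$ and $u$ with $u^TH_S(m)u<-\delta|u|^2$, and delete the nodes with $v_i<\kappa$. By Lemma 1(b), this raises the form (3) by at most $C\sqrt\kappa\,|u|^2$. For small $\kappa$, the remaining submodel and the restricted vector therefore satisfy $u^THu<-\delta|u|^2/2$.

For $\ell\ge2$, let $\omega(x)=\sqrt{2/\ell}\,\sin(\pi x/\ell)$ on $[0,\ell]$, and let $\omega=0$ elsewhere. Since $\int\omega^2=1$ and $\int(\omega')^2=\pi^2/\ell^2$,

$$0\le1-\int\omega(x)\omega(x+y)\,dx\le\frac{\pi^2y^2}{2\ell^2}.$$

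Define $u_i^s=\omega(\log|u_i|-s)\,u_i$, with $u_i^s=0$ if $u_i=0$. We use the inequality $ab\log^2(a/b)\le(a-b)^2$ for $a,b>0$ and the bounded row sums of $H$. For $\ell$ large in terms of $\delta$, they give

$$\int(u^s)^THu^s\,ds\le u^THu+\frac C{\ell^2}|u|^2\le-\frac\delta4|u|^2 .$$

On the other hand, $\int e^{2s}|\operatorname{supp}u^s|\,ds\le|u|^2/2$. Hence some $s$ satisfies

$$(u^s)^THu^s<-\frac\delta4e^{2s}|T|,\qquad T=\operatorname{supp}u^s\neq\emptyset .$$

The edges leaving $T$ contribute nonnegative terms to (3), so the same inequality holds for $H_T$. Since $|u^s|_\infty\le e^{s+\ell}$, the vector $e^{-s-\ell}u^s$ proves the claim, provided $\kappa\le\delta e^{-2\ell}/4$.

Now start from $S=V$. While $\lambda(S)<-\delta$, remove such a set $T$ and all its neighbors from $S$. The sets $T$ are disjoint and mutually non-adjacent. Lemma 6 therefore applies to their union $U$ with $n=|U|$. At termination,

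$$|V\setminus S|\le(\Delta+1)|U|\le C_\delta\operatorname{def}(U)\le C_\delta\operatorname{def}(V).\qquad∎$$

**Proof of Theorem 8.** In Part 1 we choose $S$ and bound its path weights. In Part 2 we show that every deleted node is close to a node of $S$ with two heavy branches. In Part 3 we use these nodes to create negative curvature.

*Part 1.* Let $S$ maximize $M^2|S|-\sum_{i\in S}\chi_i(S)$. The sum is the total weight of all paths in $S$. By removing or adding a single node $i$, we see that the paths in $S\cup\{i\}$ that contain $i$ have total weight

$$\le M^2\quad\text{if }i\in S,\qquad\qquad\ge M^2\quad\text{if }i\notin S. \tag{11}$$

In particular, $\chi(S)\le M^2$. Put $R=\lceil2M^2\log M\rceil$, so that the girth is at least $2R+4$. By Lemma 3(a), the paths in $S$ of length at least $R$ from any given node have total weight at most $1$.

For $j\in\mathcal N(i)\cap S$, let $z_{ij}=t_{ij}^2\,\chi_j(S\setminus\{i\})$. This is the weight of the paths in $S\cup\{i\}$ that start with $i,j$. Let $j(i)$ be a neighbor with the largest $z_{ij}$. Let $z_i$ be the second largest of these numbers, or zero if there are fewer than two.

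Let $i\in S$. Two paths from $i$ of length less than $R$ with different first edges meet only at $i$, so they can be joined. By (11), $(z_i-1)_+^2\le M^2$, and hence $z_i\le M+1$. Furthermore,

$$\chi_i(S)=1+\sum_jz_{ij}\le1+\Delta z_i+\tau^2\chi_{j(i)}(S), \tag{12}$$

where the last term is absent if $i$ has no neighbor in $S$. Taking the maximum over $i$ gives $\chi(S)\le C_1M$ for a constant $C_1$.

*Part 2.* Let $i\notin S$. A path containing $i$ splits into two paths from $i$, so (11) gives $(1+\sum_jz_{ij})^2\ge M^2$. Hence some neighbor $j\in S$ has $\chi_j(S)\ge M/(2\Delta)$.

Choose $k_0$ with $\tau^{2k_0}C_1\le1/(8\Delta)$, and let $c_1=(1-\tau^2)/(8\Delta^2)$. Call a node $l\in S$ *balanced* if $z_l\ge c_1M$. If no node within distance $k_0$ of $j$ were balanced, then $k_0$ applications of (12) would give

$$\chi_j(S)\le\frac{1+\Delta c_1M}{1-\tau^2}+\tau^{2k_0}C_1M<\frac M{2\Delta}$$

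for large $M$, a contradiction. Thus every node outside $S$ is within distance $k_0+1$ of a balanced node. As the degrees are bounded, there is a set $B$ of pairwise non-adjacent balanced nodes with $|B|\ge c\,|V\setminus S|$.

*Part 3.* We work in the submodel $S$ at $m=0$, where $\rho_{ij}=t_{ij}$. Let $\varphi_l$ be the vectors of Lemma 3 with radius $R$. With independent uniform signs $\sigma_l$, define

$$u=\sum_{l\in S}\sigma_l\varphi_l .$$

Then $|u|_\infty\le C_M$, and $\mathbb E\,u^TH_Su\le CN$ by Lemma 3(c). Deleting a node $i$ lowers the form (3) by

$$\gamma_i=u_i^2+\sum_{k\in\mathcal N(i)\cap S}Q_{ik}(u).$$

Let $i$ be balanced, and write $j=j(i)$ and $t=t_{ij}$. The identity $Q_{ik}(u)=(t_{ik}u_k-u_i)^2/(1-t_{ik}^2)-u_i^2$ shows that

$$\gamma_i\ge(tu_j-u_i)^2-\Delta u_i^2. \tag{13}$$

The ball of radius $R+1$ around $i$ is a tree, which the edge $(i,j)$ splits into two sides. Write $u_i=X+Y$, where $X$ collects the signs on the side of $j$, and $Y$ those on the side of $i$. Then $X$ and $Y$ are independent, and their variances lie in $[c_1M-1,\,C_1M]$. By Lemma 3(b),

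$$tu_j=X+t^2Y+\zeta .$$

The remainder $\zeta$ involves only the signs at distance $R+1$ from $i$ on the side of $j$, and those at distance $R$ from $i$ on the side of $i$. Thus $\mathbb E\zeta^2\le w_R(i)+w_{R+1}(i)\le1$.

Put $a=(1-\tau^2)/(4\Delta)$. For large $M$, the Berry–Esseen theorem and Chebyshev's inequality show that the event

$$Y/\sqrt M\in[1,1+a],\qquad -X/\sqrt M\in[1,1+a],\qquad|\zeta|\le a\sqrt M$$

has probability at least $c$. On this event, $|u_i|\le a\sqrt M$ and

$$|tu_j-u_i|=|(1-t^2)Y-\zeta|\ge\tfrac34(1-\tau^2)\sqrt M .$$

By (13), we then have $\gamma_i\ge\frac12(1-\tau^2)^2M$. Hence $\mathbb E(\gamma_i)_+\ge cM$.

Let $U=S\setminus\{i\in B:\gamma_i>0\}$. Since the nodes of $B$ are non-adjacent,

$$\mathbb E\,u_U^TH_U(0)u_U=\mathbb E\,u^TH_S(0)u-\sum_{i\in B}\mathbb E(\gamma_i)_+\le CN-cM|V\setminus S| .$$

Either $|V\setminus S|\le CN/M$, with a larger constant $C$, or some choice of signs gives $u_U^TH_U(0)u_U\le-N$. In the latter case, we apply Lemma 6 to $u_U/C_M$ with $n=N$. It gives $\operatorname{def}(S)\ge\operatorname{def}(U)\ge c_MN$. ∎

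## Appendix D. Proofs of Sec. 3.4

**Proof of Lemma 9.** Consider the box

$$K_\theta=\{m:\ |\operatorname{artanh}m_i-\theta_i|\le L+1\text{ for all }i\}.$$

By Lemma 1(a), $\partial_iF_\theta\ge1$ when $m_i$ lies above its allowed interval, and $\partial_iF_\theta\le-1$ when it lies below. Projecting a point onto $K_\theta$ therefore lowers $F_\theta$ by at least the $\ell^1$-distance moved. In particular, all global minima lie in $K_\theta$.

For $m,m^*\in K_\theta$, define

$$m^s=m^*+s(m-m^*),\qquad \psi(s)=\big(F_\theta(m^s)-F_\theta(m^*)\big)/N .$$

We claim that there is $r=r(\Delta,J_{\max})>0$ with the following property. On the complex $2r$-neighborhood $\Omega$ of $[0,1]$, the function $\psi$ extends holomorphically with $|\psi|\le C$, and $m^s$ lies in the open cube for real $s\in\Omega$.

Choose $\alpha\in(0,\pi/4)$ with $\tau'=\tau/\cos^2\alpha<1$. On the strip $|\operatorname{Im}a|\le\alpha$ we have $\operatorname{Re}\sinh^2a\ge-\sin^2\alpha$. By (7), $b_{ij}$ extends holomorphically to this strip, with

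$$|b'_{ij}|\le\tau',\qquad|\operatorname{Im}b_{ij}|\le\tau'\alpha,\qquad|b_{ij}|\le C.$$

If $|\operatorname{Im}h_i|$ and $|\operatorname{Im}h_j|$ are less than $(1-\tau')\alpha$, the map $(a,a')\mapsto(h_i-b_{ij}(a'),\,h_j-b_{ij}(a))$ is a contraction of the product of two strips. Its fixed point extends the solution of (2) holomorphically in $(h_i,h_j)$.

We apply this to

$$h_i(s)=\operatorname{artanh}m_i^s=\operatorname{artanh}m_i^*+\frac12\log\frac{1+m_i^s}{1+m_i^*}-\frac12\log\frac{1-m_i^s}{1-m_i^*}.$$

Both fractions are affine in $s$, and they lie in $[e^{-4(L+1)},e^{4(L+1)}]$ for $s\in[0,1]$. For small $r$, they have real part at least $c$ on $\Omega$, and there $|h_i(s)-\theta_i|\le C$ and $|\operatorname{Im}h_i(s)|<(1-\tau')\alpha$. By Lemma 1(a), $\psi'$ is holomorphic and bounded on $\Omega$. Since $\psi(0)=0$, the claim follows.

Let $d(\eta)\le2$ be the supremum of $|m-m^*|_1/N$ over all models, fields, and points that satisfy the hypotheses of the lemma. This function is nondecreasing, so it has a limit $d_0$ as $\eta\to0$. Take instances with $\eta_n\to0$ whose normalized distances tend to $d_0$. By projection, we may assume that $m\in K_\theta$ in each instance.

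The bound on the defect gives $0\le\psi_n\le2\eta_n$ on $[0,1]$. By Vitali's theorem, $\psi_n(1+r)\to0$. Hence the points $m^{1+r}$ also satisfy the hypotheses, with parameters tending to zero. Their normalized distances from $m^*$ tend to $(1+r)d_0$. Thus $(1+r)d_0\le d_0$, and $d_0=0$. ∎

**Proof of Lemma 10.** Fix $\varepsilon>0$, take $s$ from (5), and let $\bar x=x-m(\theta)$ with $x\sim p_\theta$. For $|z|_\infty\le1$,

$$\log\mathbb E\,e^{sz\cdot\bar x}=\int_0^sz\cdot\big(m(\theta+rz)-m(\theta)\big)\,dr\le s\varepsilon N.$$

Hence $\mathbb P(z\cdot\bar x\ge2\varepsilon N)\le e^{-s\varepsilon N}$.

In a unit vector $y$, the entries of modulus larger than $(\varepsilon N)^{-1/2}$ have $\ell^1$-norm at most $\sqrt{\varepsilon N}$. We use $|\bar x|_\infty\le2$ for these entries and the previous bound for the others. This gives $\mathbb P(y\cdot\bar x\ge4\sqrt{\varepsilon N})\le e^{-s\varepsilon N}$.

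Let $\Pi$ be an orthogonal projection of rank $k$. The unit sphere of its range has a $\frac12$-net of size at most $5^k$. Therefore $\mathbb P(|\Pi\bar x|\ge8\sqrt{\varepsilon N})\le5^ke^{-s\varepsilon N}$, and

$$\operatorname{Tr}\big(\Pi\,\Sigma(\theta)\big)=\mathbb E|\Pi\bar x|^2\le64\varepsilon N+4N\,5^ke^{-s\varepsilon N}.$$

The bound is uniform in $\theta$ and $\Pi$, its last term is $o(N)$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 12.** We have already noted that (b) implies (a). The remaining implications are proved in four parts.

*Part 1: Each of (a) and (e) implies (b).* Delete $o(N)$ nodes to obtain a submodel $V'$ whose girth tends to infinity. We first show that

$$F_{V'}-\Gamma_{V'}\le o(N)\quad\text{uniformly on the cube}. \tag{14}$$

Under (e), this follows from Theorem 5 and Lemma 10, since $\varepsilon$ in Theorem 5 is arbitrary. Under (a), fix $\varepsilon>0$. By Lemma 7, deleting $o(N)$ further nodes makes $\lambda\ge-\varepsilon/2$. Theorem 5 and (4) then give $F_{V'}-\Gamma_{V'}\le\varepsilon N+o(N)$, which proves (14).

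Now fix a large $M$, and take $S\subseteq V'$ from Theorem 8. Restricting (14) to a face gives $F_S-\Gamma_S\le o(N)$. Since $\chi(S)\le CM$, Theorem 4 and Lemma 3(a) give $\Gamma_S-F_S\le o(N)$. Hence $\operatorname{def}(S)\le2\operatorname{err}(S)=o(N)$.

This excludes the second alternative of Theorem 8, so $|V'\setminus S|\le CN/M$. By (4), $\operatorname{err}(V)\le CN/M+o(N)$. Since $M$ is arbitrary, (b) follows.

*Part 2: (b) implies (e), and the first two errors in (6) vanish.* We have $|\log Z-\log Z_B|\le\operatorname{err}(V)$. Let $|\theta-\theta'|_\infty\le s$. Since $m(\theta')$ minimizes $\Gamma_{\theta'}$,

$$F_\theta(m(\theta'))\le\min F_\theta+2sN+2\operatorname{err}(V).$$

For $s=0$, Lemma 9 shows that $m(\theta)$ is within $o(N)$ of every global minimum of $F_\theta$, uniformly in $\theta$. For small $s>0$, it shows that $m(\theta)$ and $m(\theta')$ are both within $\varepsilon N/2$ of such a minimum. This gives (5).

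*Part 3: Under (b), the pairwise error vanishes.* The mean of $x_ix_j$ under $\tilde p_{ij}$ is

$$\pi_{ij}(m)=m_im_j+\rho_{ij}\sqrt{v_iv_j}.$$

It is a continuous function of $(m_i,m_j,J_{ij})$ on a compact set. Fix any sequence of fields $\theta$ and global minima $m^*$. By Part 2, it suffices to show that $\sum_{(i,j)\in E}|\mathbb E x_ix_j-\pi_{ij}(m^*)|=o(N)$.

Fix $\varepsilon\in(0,1)$. Since (a) holds, Theorem 8 and Lemma 7 provide a constant $K$ and sets $S$, with girth tending to infinity, such that

$$|V\setminus S|\le\varepsilon N,\qquad\chi(S)\le K,\qquad\lambda(S)\ge-\delta_N,\qquad 0\le\delta_N\to0.$$

Draw $x\sim p_\theta$. Observe $x_{V\setminus S}$ and the process $y_t=tx_S+B_t$, where $B_t$ is an independent standard Brownian motion. By Bayes' rule, the posterior law of $x_S$ at time $t$ is the submodel $S$ with fields $\theta'+y_t$, where $\theta'$ depends on $x_{V\setminus S}$. Its mean $m_t$ and covariance $\Sigma_t$ satisfy $dm_t=\Sigma_t\,dB_t'$ for a standard Brownian motion $B'$ (Eldan, 2013; El Alaoui and Montanari, 2022).

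For $f\in\{\Gamma_S,F_S,I_S\}$, Itô's formula gives

$$\mathbb Ef(m_t)-\mathbb Ef(m_0)=\frac12\int_0^t\mathbb E\operatorname{Tr}\big(\nabla^2f(m_s)\,\Sigma_s^2\big)\,ds. \tag{15}$$

The stochastic integrals have mean zero, because $\Sigma_t$ is bounded and $|\partial_if(m_t)|\le|\theta_i'+y_{t,i}|+2L$ by Lemma 1.

All matrices now refer to the submodel $S$ at $m_t$. Let $\psi_l=D^{-1/2}\Sigma_te_l$, so that $\psi_l(l)=\sqrt{v_l}$. For the three choices of $f$, the trace in (15) equals $\sum_lv_l$, $\sum_l\psi_l^TH\psi_l$, and $\sum_l|\psi_l|^2$, respectively. Write $\langle\cdot\rangle=\frac1N\sum_{l\in S}\int_0^1\mathbb E(\cdot)\,dt$. Then (15) and (b) yield

$$\langle|\psi_l|^2\rangle\le2\log2,\qquad\langle\psi_l^TH\psi_l-v_l\rangle=o(1). \tag{16}$$

Put $H'=H+\delta_N\succeq0$, and take $\varphi_l$ from Lemma 3 with a radius tending to infinity. Then $|\varphi_l|^2\le K$, and $r_l=H'\varphi_l-e_l$ satisfies $|r_l|\le\eta_N$ for a deterministic sequence $\eta_N\to0$. For $\zeta_l=\psi_l-\sqrt{v_l}\,\varphi_l$, expanding the square gives

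$$0\le\zeta_l^TH'\zeta_l\le\psi_l^TH\psi_l-v_l+\delta_N|\psi_l|^2+\eta_N\big(2|\psi_l|+\sqrt K\big).$$

By (16), $\langle\zeta_l^TH'\zeta_l\rangle=o(1)$. Since $\zeta_l(j)=\zeta_l^TH'\varphi_j-\zeta_l\cdot r_j$, the Cauchy–Schwarz inequality for $H'$ gives

$$|\zeta_l(j)|\le\big(\zeta_l^TH'\zeta_l\big)^{1/2}\big(1+\eta_N\sqrt K\big)^{1/2}+\eta_N\big(|\psi_l|+\sqrt K\big).$$

Thus $\langle\max_j|\zeta_l(j)|\rangle=o(1)$. For an edge $(l,j)$ in $S$, the number $\sqrt{v_j}\,\zeta_l(j)$ is the posterior mean of $x_lx_j$ minus $\pi_{lj}(m_t)$. Hence there is a deterministic time $t=t_N\le\varepsilon$ with

$$\sum_{(i,j)\in E,\ i,j\in S}\big|\mathbb Ex_ix_j-\mathbb E\pi_{ij}(m_t)\big|=o(N). \tag{17}$$

Extend $m_t$ to $V$ by the observed spins, so that $\mathbb Em_t=m(\theta)$. By the chain rule for entropy, $\mathbb E\Gamma(m_0)-\Gamma(m(\theta))$ is the entropy of $x_{V\setminus S}$, which is at most $\varepsilon N$. By (15), $\mathbb E\Gamma(m_t)-\mathbb E\Gamma(m_0)\le\varepsilon N/2$. Together with (b), this gives

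$$\mathbb EF_\theta(m_t)\le\min F_\theta+2\varepsilon N+o(N).$$

By Markov's inequality and Lemma 9, $\limsup_N\mathbb E|m_t-m^*|_1/N$ tends to zero as $\varepsilon\to0$. By uniform continuity and the degree bound, the same holds for $\limsup_N\frac1N\sum_{(i,j)\in E}\mathbb E|\pi_{ij}(m_t)-\pi_{ij}(m^*)|$. At most $\Delta\varepsilon N$ edges are missing from (17). Letting $\varepsilon\to0$ completes the proof of (c).

*Part 4: (c) implies (d), and (d) implies (a).* Under (c), all global minima are within $o(N)$ of $m(\theta)$, which gives (d).

Assume (d). Let $m$ be an interior point, and let $\theta$ be a subgradient of $\operatorname{conv}F$ at $m$. Then $\operatorname{conv}F_\theta(m)=\min F_\theta$. Since $F$ is continuous on a compact cube, $m$ is a convex combination of global minima of $F_\theta$. By (d), it is within $o(N)$ of one of them, say $m^*$. Both points lie in the box $K_\theta$ from the proof of Lemma 9, on which $|\partial_iF_\theta|\le2L+1$. Hence

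$$(F-\operatorname{conv}F)(m)=F_\theta(m)-F_\theta(m^*)=o(N),$$

uniformly in $m$. For a boundary point $m$, apply this bound to $(1-s)m$ and let $s\to0$, using the continuity of $F$ and the convexity of $\operatorname{conv}F$. ∎

**Proof of Theorem 11.** By (4), $\operatorname{err}(V)\le2LN$, so we may assume that $g$ is large. Since $\lambda(V)\ge0$, Theorem 5 gives $F-\Gamma\le CNg^{-1/3}$.

Apply Theorem 8 with $M=g^{1/3}$. As $\operatorname{def}(S)=0$, we obtain $|V\setminus S|\le CNg^{-1/3}$ and $\chi(S)\le Cg^{1/3}$. Theorem 4 and Lemma 3(a) give $\Gamma_S-F_S\le CNg^{1/3}e^{-cg^{2/3}}$. By (4), $\Gamma-F\le CNg^{-1/3}$.

If the marginal errors did not vanish uniformly, they would stay bounded away from zero along a sequence of convex models with girth tending to infinity. Taking disjoint copies ensures $N\to\infty$ and leaves the errors per node unchanged. This contradicts Theorem 12. ∎

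## References

Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

A. Coja-Oghlan and W. Perkins. Belief propagation on replica symmetric random factor graph models. *Annales de l'Institut Henri Poincaré D*, 5, 2018.

H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

A. Dembo and A. Montanari. Ising models on locally tree-like graphs. *Annals of Applied Probability*, 20, 2010.

A. Dembo, A. Montanari, and N. Sun. Factor models on locally tree-like graphs. *Annals of Probability*, 41, 2013.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

S. Gufler, A. Schertzer, and M. A. Schmidt. On the concavity of the TAP free energy in the SK model. arXiv:2209.08985, 2023.

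H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

H. Leisenberger, C. Knoll, and F. Pernkopf. On the convexity and reliability of the Bethe free energy approximation. arXiv:2405.15514, 2024.

A. Montanari and M. Ren. Free energy of Ising models under a spectral condition. arXiv:2608.06500, 2026.

J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue*, 4, 2021.

M. Opper and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Physical Review E*, 64, 2001.

A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42, 2014.

S. Tatikonda and M. I. Jordan. Loopy belief propagation and Gibbs measures. In *Proceedings of UAI*, 2002.

M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.

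Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *Proceedings of NIPS*, 2009.

M. Welling and Y. W. Teh. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *Proceedings of UAI*, 2001.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.
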